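# A direct proof of the stratified nonsmooth maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the maximum principle of Clarke and de Pinho, which provides the Euler adjoint inclusion and the Weierstrass condition for one and the same costate. The hypotheses are theirs: closed control sets, dynamics that are locally Lipschitz in state and control and pseudo-Lipschitz in the state, and a local $W^{1,1}$ minimum whose radius dominates a multiple of the pseudo-Lipschitz rank. The costate is given by a formula at a point supplied by Ekeland's principle, and one passage to the limit finishes the argument. When the radius is finite, the Weierstrass condition is obtained on the open ball of velocities. An example shows that the original statement, which has the closed ball, needs this correction.

**Keywords:** optimal control, maximum principle, Euler adjoint inclusion, Ekeland's principle.

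## 1. Introduction

### The problem

Clarke (1976b) extended Pontryagin's maximum principle to dynamics that are only Lipschitz in the state, by putting a generalized gradient in the adjoint equation. De Pinho and Vinter (1995) obtained an Euler form of that equation, in which the generalized gradient is taken jointly in state and control, but without the Weierstrass condition. Theorem 4 of Clarke and de Pinho (2009) unites the Euler form with the Weierstrass condition, under the stratified hypotheses of Clarke (2005). That theorem is our subject.

The problem (P) is to minimize $\ell(x(a),x(b))$ over the *admissible processes*. These are the pairs formed by an arc (an absolutely continuous function) $x:[a,b]\to\mathbb R^n$ and a measurable $u:[a,b]\to\mathbb R^m$ such that

$$x'(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\ \text{ a.e.},\qquad (x(a),x(b))\in S .$$

The standing hypotheses are those of the theorem just mentioned:

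- $f$ is $\mathcal L\times\mathcal B$-measurable, and each $f(t,\cdot,\cdot)$ is locally Lipschitz;
- $U$ has closed values and an $\mathcal L\times\mathcal B$-measurable graph;
- $S$ is closed and $\ell$ is locally Lipschitz.

We write $B(x,r)$ for a closed ball, $\partial_L$ and $N^L$ for the limiting subdifferential and normal cone, and $\partial_C$ and $N^C$ for their closed convex hulls. A *radius function* is a measurable map $R:[a,b]\to(0,+\infty]$. We fix an admissible process $(x_*,u_*)$ and put $e_*:=(x_*(a),x_*(b))$.

**Definition 1** Hypothesis $[H_R]$ holds if there are $\epsilon,\eta>0$ and a summable function $k\ge0$ with the following properties.

(i) *Local $W^{1,1}$ minimum of radius $R$.* We have $\ell(x(a),x(b))\ge\ell(e_*)$ for every admissible process such that
$$\|x-x_*\|_\infty<\epsilon,\qquad \|x'-x_*'\|_1<\epsilon,\qquad |x'(t)-x_*'(t)|\le R(t)\ \text{ a.e.}$$

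(ii) *Pseudo-Lipschitz condition.* For almost every $t$, and all $x_1,x_2\in B(x_*(t),\epsilon)$ and $u\in U(t)$,
$$|f(t,x_1,u)-x_*'(t)|\le R(t)\ \Longrightarrow\ |f(t,x_2,u)-f(t,x_1,u)|\le k(t)|x_2-x_1| .$$

(iii) $R(t)\ge\eta k(t)$ a.e.

### Earlier proofs

Clarke and de Pinho rewrite (P) as a differential inclusion in a larger state space and invoke Theorem 3.1.1 of Clarke (2005), which carries most of the difficulty. They then compute the normals to the graph of the inclusion and take two further limits. Ioffe (2016) gave another proof of the stratified theorem for inclusions, based on his optimality alternative.

For control systems, Ioffe (2019) gives a direct proof of a maximum principle for strong minima, with state constraints and with the adjoint inclusion in $x$ alone. It uses the optimality alternative, relaxation, an estimate of Filippov type, exact penalization, and subdifferential calculus in function spaces.

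The proof below needs none of these, and it quotes no necessary condition from optimal control or the calculus of variations. Its ingredients do have a history:

- Ekeland (1974) combined his variational principle with needle variations.
- Clarke (1976a) derived multiplier rules by lowering the optimal value slightly and applying the principle to a function that cannot vanish. Taking that function to be the root of a sum of squares is also standard; see Li and Yong (1995).
- Replacing the state in the data by a free function $y$, and penalizing $x-y$, is the decoupling technique; see Clarke (1993, 2005), Ioffe and Rockafellar (1996), and Vinter and Zheng (1997).

The simplification comes from putting the decoupling error *under the same square root* as the errors in the cost and the endpoint. No penalty parameter then has to tend to infinity, and no approximate trajectory has to be corrected to a true one. The normal and abnormal cases are treated together, since the multiplier is simply the vector of errors divided by its norm.

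### The theorem

**Theorem 1** *Assume the standing hypotheses. Let $R_1,R_2,\dots$ be radius functions such that $[H_{R_i}]$ holds for each $i$, with parameters $\epsilon_i,\eta_i,k_i$, and suppose that $R(t):=\liminf_i R_i(t)>0$ a.e. Then there are an arc $p$ and a number $\lambda_0\in\{0,1\}$ such that*

$$\lambda_0+|p(t)|\neq0\quad\text{for all }t\in[a,b],\tag{NT}$$

$$(p(a),-p(b))\in\lambda_0\,\partial_L\ell(e_*)+N^L_S(e_*),\tag{T}$$

*and, for almost every $t$,*

$$(-p'(t),0)\in\partial_C\langle p(t),f(t,\cdot,\cdot)\rangle(x_*(t),u_*(t))-\{0\}\times N^C_{U(t)}(u_*(t)),\tag{EA}$$

$$u\in U(t),\ \ |f(t,x_*(t),u)-x_*'(t)|<R(t)\ \Longrightarrow\ \langle p(t),f(t,x_*(t),u)-x_*'(t)\rangle\le0 .\tag{W}$$

A constant sequence $R_i=R$ gives the first assertion of Clarke and de Pinho's Theorem 4. The case $\liminf_i R_i=+\infty$ gives its second assertion, with the global Weierstrass condition.

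There is one difference from the printed statement, which has $\le R(t)$ in (W). It matters only where $R(t)$ is finite, and the printed version is then false in general, as Section 3 shows. The need for an open ball in stratified conditions was observed for differential inclusions by Bettiol, Boccia and Vinter (2013); see also Guo and Ye (2016).

## 2. Proof of Theorem 1

**A.** We use four standard facts.

**(F1)** (Ekeland, 1974.) Let $J\ge0$ be continuous on a complete metric space $(X,d)$, and let $J(w_*)\le\delta^2$, where $\delta>0$. Then some $\bar w$ with $d(\bar w,w_*)\le\delta$ minimizes $J+\delta\,d(\cdot,\bar w)$.

**(F2)** (Measurable selection; Castaing and Valadier, 1977, Chapter III.) If $G\subset[a,b]\times\mathbb R^q$ is $\mathcal L\times\mathcal B$-measurable, its projection on $[a,b]$ is Lebesgue measurable, and some measurable function defined on that projection has its graph in $G$.

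**(F3)** Let $p_i$ be uniformly bounded arcs whose derivatives are dominated by one summable function. Then, along a subsequence, $p_i$ converges uniformly to an arc $p$, and for almost every $t$ the vector $p'(t)$ is a convex combination of cluster points of $(p_i'(t))$.

Indeed, the Ascoli and Dunford–Pettis theorems give uniform convergence of $p_i$ and weak $L^1$ convergence of $p_i'$. By Mazur's lemma, convex combinations of the tails of $(p_i')$ converge to $p'$ almost everywhere. Finally, a bounded sequence in $\mathbb R^n$ approaches its set of cluster points, whose convex hull is compact.

**(F4)** Let $\varphi$ be locally Lipschitz on $\mathbb R^q$ and let $D\subset\mathbb R^q$ be closed. Suppose that $z_i\in D$ is a local minimizer over $D$ of
$$\varphi-\langle\zeta_i,\cdot\rangle+\gamma_i|\cdot-z_i|,$$
where $z_i\to z$, $\zeta_i\to\zeta$ and $0\le\gamma_i\to0$. Then $\zeta\in\partial_L\varphi(z)+N_D^L(z)$.

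Indeed, the sum rule (Clarke et al., 1998, Section 1.10) gives $\zeta_i\in\partial_L\varphi(z_i)+B(0,\gamma_i)+N^L_D(z_i)$. One may pass to the limit because $\partial_L\varphi$ is locally bounded and both $\partial_L\varphi$ and $N_D^L$ have closed graph.

**B.** We first isolate sets on which $f$ is Lipschitz in the state. Choose numbers $\rho_i$ decreasing to $0$ with $0<\rho_i\le\min\{\epsilon_i,\eta_i/(i+1)\}$, and set

$$r_i(t):=\min\Big\{i,\ \frac{i}{i+1}R_i(t)\Big\},$$
$$V_i(t):=\{u\in U(t):\ |u-u_*(t)|\le i,\ \ |f(t,x_*(t),u)-x_*'(t)|\le r_i(t)\},$$
$$K_i(t):=B(x_*(t),\rho_i)\times V_i(t).$$

Then $\liminf_i r_i(t)=R(t)$. The multifunction $K_i$ has compact values and measurable graph, and $v_*:=(x_*,u_*)$ is a selection of it. We denote points of $K_i(t)$ by $v=(y,u)$.

For almost every $t$, condition (ii) with $x_1=x_*(t)$, followed by (iii), gives

$$|f(t,v)-x_*'(t)|\le r_i(t)+\rho_ik_i(t)\le R_i(t)\qquad\forall\,v\in K_i(t).\tag{1}$$

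The middle term is summable. By (1), condition (ii) applies at every point of $K_i(t)$, so

$$f(t,\cdot,u)\text{ is Lipschitz of rank }k_i(t)\text{ on }B(x_*(t),\rho_i)\qquad\forall\,u\in V_i(t).\tag{2}$$

**C.** We now construct approximate multipliers. The index $i$ is fixed in this step and the next, and $\kappa:=1+k_i$.

Let $X$ be the set of pairs $w=(e,v)$, where $e=(\alpha,\beta)\in S$ and $v=(y,u)$ is a measurable selection of $K_i$. Since $S$ and $K_i(t)$ are closed, $X$ is complete for the metric
$$d(w,\tilde w):=|e-\tilde e|+\|v-\tilde v\|_1 .$$
For $w\in X$ and $\delta>0$ define

$$x_w(t):=\alpha+\int_a^tf(s,v(s))\,ds,$$
$$J(w):=\Big\{\big[(\ell(e)-\ell(e_*)+\delta^2)^+\big]^2+|x_w(b)-\beta|^2+\int_a^b\kappa\,|x_w-y|^2\,dt\Big\}^{1/2}.$$

By (1) and dominated convergence (along subsequences converging almost everywhere), the map $w\mapsto x_w$ is continuous from $X$ to $W^{1,1}$, and $J$ is continuous. At $w_*:=(e_*,v_*)$ we have $x_{w_*}=x_*$ and $J(w_*)=\delta^2$.

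Let $\bar w=(\bar e,\bar v)$ be the point given by (F1). Its components also carry bars, and we write $\bar x:=x_{\bar w}$ and $\bar J:=J(\bar w)$. Since $d(\bar w,w_*)\le\delta$, for all small $\delta$ we have

$$\|\bar x-x_*\|_\infty<\rho_i,\qquad\|\bar x'-x_*'\|_1<\rho_i .\tag{3}$$

For such $\delta$, we have $\bar J>0$. Otherwise $\bar y=\bar x$ a.e. and $(\bar x(a),\bar x(b))=\bar e\in S$, so that $(\bar x,\bar u)$ is admissible and has cost at most $\ell(e_*)-\delta^2$. In view of (1) and (3), this contradicts (i).

We may therefore define a number $\lambda\ge0$ and an arc $p$ by

$$\lambda:=\frac{(\ell(\bar e)-\ell(e_*)+\delta^2)^+}{\bar J},\qquad p(b):=\frac{\bar\beta-\bar x(b)}{\bar J},\qquad p':=\frac{\kappa\,(\bar x-\bar y)}{\bar J}.$$

By the definition of $J$,

$$\lambda^2+|p(b)|^2+\int_a^b\frac{|p'|^2}{\kappa}\,dt=1 .\tag{4}$$

**D.** Approximate necessary conditions follow by expanding the squares. For $w\in X$, let $\Delta$ denote the increment from $\bar w$ to $w$; thus $\Delta x=x_w-\bar x$ and $\Delta\ell=\ell(e)-\ell(\bar e)$. The minimizing property of $\bar w$ and the inequality $[(s+h)^+]^2\le(s^++h)^2$ give

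$$\begin{aligned}-\delta\,d(w,\bar w)&\le J(w)-\bar J\le\frac{J(w)^2-\bar J^2}{2\bar J}\\&\le\lambda\Delta\ell-\langle p(b),\Delta x(b)-\Delta\beta\rangle+\int_a^b\langle p',\Delta x-\Delta y\rangle\,dt+\frac{Q}{2\bar J},\end{aligned}$$

where
$$Q:=|\Delta\ell|^2+|\Delta x(b)-\Delta\beta|^2+\int_a^b\kappa\,|\Delta x-\Delta y|^2dt .$$

Integrate $\langle p',\Delta x\rangle$ by parts. To bound $Q$, use the local Lipschitz property of $\ell$ together with
$$|\Delta x-\Delta y|^2\le2|\Delta x|^2+2|\Delta y|^2,\qquad \|\Delta x\|_\infty\le|\Delta e|+\|\Delta x'\|_1 .$$
We obtain a constant $M$, independent of $w$, such that whenever $|\Delta e|\le1$,

$$0\le\lambda\Delta\ell-\langle(p(a),-p(b)),\Delta e\rangle+\delta|\Delta e|+\int_a^bg(t,v(t))\,dt+M\big(|\Delta e|^2+\|\Delta x'\|_1^2\big),\tag{5}$$

where

$$g(t,v):=-\langle p(t),f(t,v)-f(t,\bar v(t))\rangle-\langle p'(t),y-\bar y(t)\rangle+\delta|v-\bar v(t)|+\frac{\kappa(t)}{\bar J}|y-\bar y(t)|^2 .$$

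First take $v=\bar v$ in (5). Then $\Delta x'=0$ and the integral vanishes, so

$$\lambda\Delta\ell-\langle(p(a),-p(b)),\Delta e\rangle+2\delta|\Delta e|\ge0\qquad\text{for all }e\in S\text{ near }\bar e.\tag{6}$$

Next let $v$ be any measurable selection of $K_i$. Apply (5) with $e=\bar e$ to the selection that equals $v$ on $[t,t+h]$ and $\bar v$ elsewhere:

$$0\le\int_t^{t+h}g(s,v(s))\,ds+M\Big(\int_t^{t+h}|f(s,v(s))-f(s,\bar v(s))|\,ds\Big)^2 .$$

Both integrands are summable, by (1) and the boundedness of $v-\bar v$. At a common Lebesgue point $t$, dividing by $h$ and letting $h\downarrow0$ gives $g(t,v(t))\ge0$. It follows that, for almost every $t$,

$$g(t,v)\ge0\qquad\forall\,v\in K_i(t).\tag{7}$$

For otherwise (F2), applied to $\{(t,v):v\in K_i(t),\ g(t,v)<0\}$, would give a selection (extended by $\bar v$) with $g(t,v(t))<0$ on a set of positive measure.

Inequality (7) also bounds $p'$. The vector $p'(t)$ is a positive multiple of $\bar x(t)-\bar y(t)$, and both $\bar x(t)$ and $\bar y(t)$ lie in $B(x_*(t),\rho_i)$. Hence $(\bar y(t)+sp'(t),\bar u(t))\in K_i(t)$ for small $s>0$. At this point (7) and (2) give
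$$0\le s\,|p'(t)|\,\big(k_i(t)|p(t)|-|p'(t)|+\delta\big)+O(s^2).$$
If $\bar u(t)\in V_1(t)$, we may use (2) with the index $1$ instead, because $\rho_i\le\rho_1$. Thus, almost everywhere,

$$|p'(t)|\le k_i(t)|p(t)|+\delta,\qquad\text{and}\qquad|p'(t)|\le k_1(t)|p(t)|+\delta\ \ \text{ if }\bar u(t)\in V_1(t).\tag{8}$$

Put $\nu:=\lambda+\|p\|_\infty$. Then $|p'|\le\kappa(\nu+\delta)$, and (4) yields

$$1\le(\nu+\delta)^2(1+\|\kappa\|_1).\tag{9}$$

In particular, $\nu$ stays bounded away from $0$ as $\delta\downarrow0$.

**E.** We choose one value of $\delta$ for each $i$. Consider the set

$$Z:=\{t:\ |\bar v(t)-v_*(t)|\ge\rho_i\ \text{ or }\ \bar u(t)\notin V_1(t)\}.$$

Since $\|\bar v-v_*\|_1\le\delta$, we have $\bar v\to v_*$ almost everywhere along some sequence $\delta\downarrow0$. For almost every $t$, the set $V_1(t)$ is a neighborhood of $u_*(t)$ relative to $U(t)$, because $r_1(t)>0$. So $\int_Z\kappa\,dt\to0$ along that sequence, by dominated convergence. In view of (9), we can fix $\delta$ so that (3) holds and

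$$\delta\le\frac{\min\{1,\nu\}}{i},\qquad\int_Z(1+k_i)\,dt\le2^{-i}.$$

Denote the resulting $\bar e$, $\bar v$, $Z$, $\lambda/\nu$, $p/\nu$ by $e_i$, $v_i=(y_i,u_i)$, $Z_i$, $\lambda_i$, $p_i$. Then $e_i\to e_*$ and $\lambda_i+\|p_i\|_\infty=1$. From now on, (6), (7) and (8) are understood to be divided by $\nu$. They then hold for $(\lambda_i,p_i)$ with $1/i$ in place of $\delta$. The coefficient of the quadratic term in $g$ changes, but its size will play no role.

By (8), every $|p_i'|$ is dominated by the summable function $1+k_1+\sum_jk_j\mathbf 1_{Z_j}$. We pass to a subsequence, keeping the original indices, along which $\lambda_i\to\lambda_0\ge0$ and $p_i$ converges as in (F3). Henceforth $p$ denotes the limit arc. We have

$$\lambda_0+\|p\|_\infty=1.\tag{10}$$

**F.** It remains to verify the four conclusions.

*Transversality.* Let $L$ be a Lipschitz constant for $\ell$ near $e_*$. By (6), fact (F4) applies with
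$$\varphi=\lambda_0\ell,\quad D=S,\quad z_i=e_i,\quad\zeta_i=(p_i(a),-p_i(b)),\quad\gamma_i=2/i+L|\lambda_i-\lambda_0| .$$
This gives (T).

Since the measures of the $Z_i$ have a finite sum, almost every $t$ belongs to only finitely many of them. Fix such a $t$, outside the countably many null sets excluded so far, with $R(t)>0$. For all large $i$,

$$|v_i(t)-v_*(t)|<\rho_i,\qquad|p_i'(t)|\le k_1(t)|p_i(t)|+1/i .\tag{11}$$

In particular, $v_i(t)\to v_*(t)$.

*The Weierstrass condition.* Let $u\in U(t)$ satisfy $|f(t,x_*(t),u)-x_*'(t)|<R(t)$. Then $u\in V_i(t)$ for large $i$, and (7) at the point $(y_i(t),u)$ gives
$$\langle p_i(t),f(t,y_i(t),u)-f(t,v_i(t))\rangle\le|u-u_i(t)|/i .$$
Letting $i\to\infty$ gives (W).

*The Euler adjoint inclusion.* For large $i$, the point $y_i(t)$ is interior to $B(x_*(t),\rho_i)$, by (11). The two inequalities defining $V_i(t)$ are also strict at $u_i(t)$, because $u_i(t)\to u_*(t)$ and $\liminf_ir_i(t)>0$. Hence $K_i(t)$ coincides with $D:=\mathbb R^n\times U(t)$ near $v_i(t)$.

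Let $\varphi:=\langle-p(t),f(t,\cdot,\cdot)\rangle$, and let $L_t$ be a Lipschitz constant for $f(t,\cdot,\cdot)$ near $v_*(t)$. In a small enough neighborhood of $v_i(t)$, the quadratic term in (7) is at most $|v-v_i(t)|/i$. So (7) shows that $z_i=v_i(t)$ is a local minimizer of the kind required in (F4), with
$$\zeta_i=(p_i'(t),0),\qquad\gamma_i=2/i+L_t|p_i(t)-p(t)| .$$
Every cluster point $\omega$ of $(p_i'(t))$ therefore satisfies

$$(\omega,0)\in\partial_L\varphi(v_*(t))+\{0\}\times N^L_{U(t)}(u_*(t)).$$

By (F3), $p'(t)$ is a convex combination of such points, so
$$(p'(t),0)\in\partial_C\varphi(v_*(t))+\{0\}\times N^C_{U(t)}(u_*(t)).$$
Since $\partial_C(-\varphi)=-\partial_C\varphi$, this is (EA).

*Nontriviality.* By (11), the same cluster points satisfy $|\omega|\le k_1(t)|p(t)|$. Hence $|p'|\le k_1|p|$ almost everywhere. If $\lambda_0=0$, then $p\not\equiv0$ by (10), and Gronwall's lemma shows that $p$ vanishes nowhere. If $\lambda_0>0$, we divide $(\lambda_0,p)$ by $\lambda_0$, which preserves (T), (EA) and (W). In both cases (NT) holds with $\lambda_0\in\{0,1\}$. ∎

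## 3. An example

We show that the strict inequality in (W) cannot be replaced by a weak one, even for smooth data. Let $n=m=1$, and consider the problem of minimizing $-x(1)$ subject to

$$x'(t)=u(t)(1+x(t)),\quad u(t)\in\{0,1\}\ \text{ a.e. on }[0,1],\qquad x(0)=0 .$$

Take $x_*\equiv0$, $u_*\equiv0$ and $R\equiv1$. The standing hypotheses hold, and so do (ii) and (iii), with $k\equiv1$ and $\eta=1$.

To check (i), note that every admissible process has $x(t)=\exp(\int_0^tu\,ds)-1\ge0$. If also $|x'|\le1$ a.e., then $ux=0$ a.e. Hence $(x^2)'=2ux(1+x)=0$ a.e., and $x\equiv0$. Thus $[H_R]$ holds.

Now let $(\lambda_0,p)$ satisfy (NT), (T) and (EA), with $\lambda_0\in\{0,1\}$. The first component of (EA) gives $p'=0$, and (T) gives $p(1)=\lambda_0$. By (NT), we must have $p\equiv\lambda_0=1$. But the control value $u=1$ satisfies
$$|f(t,0,1)-x_*'(t)|=1=R(t),\qquad\langle p(t),f(t,0,1)-x_*'(t)\rangle=1>0 .$$
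So no such multiplier satisfies the Weierstrass condition on the closed ball.

The example depends on the gap in the velocity set. If $f(t,x_*(t),U(t))$ is convex, each of its points at distance $R(t)$ from $x_*'(t)$ is a limit of its points at smaller distance, and (W) extends to the closed ball by continuity.
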